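# Exact efficiency bounds for ordinary least squares estimation of Hawkes processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poignard and Potiron (2026) use ordinary least squares to estimate Hawkes processes whose kernel is a positive combination of exponentials with known decay rates. We determine how much asymptotic variance an efficient estimator can save. We treat univariate subcritical processes, in the limit where the bin width tends to zero. For the branching ratio $\rho$, the least squares variance divided by the efficiency bound is smaller than $\max\{(4+8\rho)/3,\,1/(1-\rho)\}$, whatever the baseline, the decay rates and the number of exponentials. This value is the exact supremum as soon as there are two exponentials. We also find the exact supremum for the baseline. With one exponential, the supremum for the excitation parameter over all models equals $3$. Finally, for fixed decay rates and fixed $\rho$, the variance ratio for a linear combination of excitation parameters is bounded if and only if the combination involves a decay rate above half of the largest one.

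**Keywords**: Asymptotic relative efficiency; Branching ratio; Ordinary least squares; Self-exciting Hawkes processes; Trader type heterogeneity.

## 1 Introduction

Event times often arrive in clusters. The self-exciting process of Hawkes (1971) describes this with a counting process $N$ of intensity
$$\lambda_t=\nu+\int_{[0,t)}h(t-s)\,dN_s ,$$
where $\nu>0$ is the baseline and $h\ge0$ is the kernel. The branching ratio $\rho=\int_0^\infty h$ is the proportion of events triggered by earlier ones. The model is used in seismology (see Ogata (1988)), financial econometrics (see Bowsher (2007)) and biology (see Reynaud-Bouret and Schbath (2010)).

We consider kernels $h(t)=\sum_{k=1}^{n_h}\alpha_ke^{-b_kt}$ with positive coefficients and known decay rates. Poignard and Potiron (2026) interpret each term as a trader type and estimate $(\nu,\alpha)$ by ordinary least squares. In their simulations, least squares is close to maximum likelihood in some designs and falls behind when the baseline is lowered. Their fitted decay rates span about three orders of magnitude. Our aim is to find how far their estimator can be improved, uniformly over the model.

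Least squares for Hawkes processes appears in Reynaud-Bouret and Schbath (2010), Hansen et al. (2015), Kirchner (2017) and Bacry et al. (2020). Maximum likelihood is studied in Ogata (1978) and Clinet and Yoshida (2017). That the likelihood score is the best estimating function goes back to Godambe (1960). The closest recent works are Davis and Kresin (2026), on optimal estimating equations for Hawkes processes with compact memory, and Duverger and Rousseau (2026), on semiparametric efficiency. In linear regression, the worst-case inefficiency of least squares is given by Bloomfield and Watson (1975) and Knott (1975). Their bounds depend on the spread of the error variances. Here the error variance is the intensity, which is unbounded, so such bounds give nothing. We know of no earlier bound for these Hawkes models that is uniform in the baseline, the decay rates and the number of types.

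Call *loss* the asymptotic variance of least squares, at vanishing bin width, divided by the efficiency bound. We first show that, for every $n_h\ge2$ and $\rho\in(0,1)$, the largest possible losses for the branching ratio and for the baseline are exactly
$$K_1(\rho)=\max\Big\{\frac{4+8\rho}{3},\frac1{1-\rho}\Big\},\qquad K_2(\rho)=\max\Big\{\frac{3-2\rho+8\rho^2}{3(1-\rho)},\frac1{1-\rho}\Big\}\tag{1.1}$$
(see Theorem 4.2). These remain upper bounds when both methods also estimate the decay rates (see Corollary 4.3). With one type, the largest loss for the excitation parameter is $3$ (see Theorem 4.4). Individual types behave differently. For fixed $b$ and $\rho$, the loss for $\alpha_k$ is bounded if and only if $b_k>b_{\max}/2$ (see Theorem 4.5).

The main idea is to express the least squares weight for the branching ratio through a finite Blaschke product. Adding a trader type multiplies this product by a factor of modulus at most one. This is why the bounds do not depend on $n_h$.

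Section 2 describes the model and Section 3 defines the loss. The theorems are in Section 4. Section 5 evaluates them at the estimates of Poignard and Potiron (2026), and Section 6 concludes. The proofs are in the Appendix.

## 2 Setting: Hawkes processes with a sum of exponential kernels

The process $N$ starts empty at time $0$ and is observed on $[0,T]$. We set $\theta=(\nu,\alpha_1,\dots,\alpha_{n_h})'$ and
$$X_{k,t}=\int_{[0,t)}e^{-b_k(t-s)}\,dN_s,\qquad x_t=(1,X_{1,t},\dots,X_{n_h,t})',$$
so that $\lambda_t=\theta'x_t$. Coordinates are indexed from $0$ to $n_h$. The branching ratio is $\rho=\sum_k\alpha_k/b_k$, and we write $b_{\max}=\max_kb_k$.

When $\rho<1$, the process has a stationary version with mean intensity $\Lambda=\nu/(1-\rho)$. Symbols without a time index, such as $x=(1,X')'$ and $\lambda=\theta'x$, denote its values at time $0$. In particular, $\mathbb E X_k=\Lambda/b_k$.

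We use the cluster representation of Hawkes and Oakes (1974). Immigrants arrive as a Poisson process of rate $\nu$. Each event at time $s$ independently produces children according to a Poisson process of intensity $h(\cdot-s)$. An immigrant and its descendants form a cluster.

## 3 Efficiency of estimation based on ordinary least squares

The regression implemented in Section 5 of Poignard and Potiron (2026) uses counts in bins of width $\Delta$. For a fixed horizon $T$ and $\Delta\to0$, each event is eventually alone in its bin and the sums in the normal equations converge to integrals. The unconstrained estimator therefore converges to
$$\widehat\theta_T=\Big(\int_0^Tx_tx_t'\,dt\Big)^{-1}\int_0^Tx_t\,dN_t ,$$
provided that the matrix is invertible. All our results concern $\widehat\theta_T$, so they involve no discretization error. We neither use nor assert a limit theorem at fixed $\Delta$.

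The maximum likelihood estimator $\widehat\theta^{\rm mle}_T$ maximizes
$$l_T(\theta)=\int_0^T\log(\theta'x_t)\,dN_t-\int_0^T\theta'x_t\,dt$$
over the nonnegative orthant. We introduce the matrices
$$M=\mathbb E[xx'],\qquad V=\mathbb E[\lambda xx'],\qquad D=M^{-1}VM^{-1},\qquad \mathcal I=\mathbb E[xx'/\lambda].$$
For a vector $v\neq0$, the two asymptotic variances of $v'\theta$ and the loss are
$$s_{\rm LS}(v)=v'Dv,\qquad s_{\rm ML}(v)=v'\mathcal I^{-1}v,\qquad L(v)=\frac{s_{\rm LS}(v)}{s_{\rm ML}(v)} .$$
We always have $L(v)\ge1$ (see Lemma A.3). Asymptotically, least squares needs a record $L(v)$ times longer to reach the same precision. The baseline and the branching ratio correspond to
$$v_\nu=(1,0,\dots,0)',\qquad v_\rho=(0,1/b_1,\dots,1/b_{n_h})'.$$

## 4 Asymptotic theorems

We work under the following condition.

**Condition 1.**

(a) We have $\nu>0$ and $\alpha_k>0$ for $k=1,\dots,n_h$.

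(b) The decay rates are known and satisfy $0<b_1<\dots<b_{n_h}$.

(c) We have $\rho<1$.

These are the parameter values allowed by Condition 1 of Poignard and Potiron (2026) for some choice of its constants. The suprema below range over all such values, and not over one fixed compact set.

The first statement is standard. It gives the loss its statistical meaning.

**Proposition 4.1 (Central limit theorems).** *Under Condition 1, as $T\to\infty$,*
$$\sqrt T(\widehat\theta_T-\theta)\xrightarrow{\mathcal D}\mathcal N(0,D),\qquad \sqrt T(\widehat\theta_T^{\rm mle}-\theta)\xrightarrow{\mathcal D}\mathcal N(0,\mathcal I^{-1}).$$
*The model is locally asymptotically normal with information $\mathcal I$. Hence no regular estimator of $v'\theta$ has asymptotic variance below $s_{\rm ML}(v)$.*

Our main theorem gives the exact worst case for the two aggregate parameters.

**Theorem 4.2 (Branching ratio and baseline).** *Under Condition 1, for every $n_h\ge1$,*
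$$L(v_\rho)<K_1(\rho),\qquad L(v_\nu)<K_2(\rho),$$
*with $K_1$ and $K_2$ as in (1.1). For every $n_h\ge2$ and $\rho\in(0,1)$, the suprema over all $(\nu,\alpha,b)$ satisfying Condition 1 with branching ratio $\rho$ are*
$$\sup L(v_\rho)=K_1(\rho),\qquad \sup L(v_\nu)=K_2(\rho).$$

Each maximum in (1.1) reflects two families of examples. In the first, clusters are isolated and one type carries almost all the excitation. Exactly one of the other types is much slower than it. In the second, a weak type is so slow that its memory covers many clusters. Maximum likelihood learns about this type between clusters, where the noise level is $\nu$, while least squares faces the average noise level $\Lambda$. The worst case changes family at $\rho=(1+\sqrt3)/4$ for $K_1$ and at $\rho=1/4$ for $K_2$.

When the decay rates are estimated jointly with $\theta$, the sandwich and information matrices are formed from the gradient of the intensity. The upper bounds extend to these matrices.

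**Corollary 4.3 (Estimated decay rates).** *Under Condition 1, replace $x$ in the definitions of $M$, $V$ and $\mathcal I$ by the gradient of $\lambda$ with respect to $(\nu,\alpha,b)$. Replace $v_\nu$ and $v_\rho$ by the gradients of $\nu$ and $\rho$. Then we still have $L(v_\rho)<K_1(\rho)$ and $L(v_\nu)<K_2(\rho)$.*

With one type, estimating $\rho$ is the same as estimating $\alpha_1$. The loss then stays bounded up to criticality.

**Theorem 4.4 (One trader type).** *Under Condition 1 with $n_h=1$,*
$$L(v_\rho)<\frac{7+2\rho}3<3.$$
*If $\nu=b_1/2$ and $\rho\to1$, then $L(v_\rho)\to3$.*

Finally, we consider linear combinations of the excitation parameters, such as those tested by the Wald statistic of Poignard and Potiron (2026).

**Theorem 4.5 (Individual trader types).** *Fix $b$, $\rho\in(0,1)$ and $v=(0,v_1,\dots,v_{n_h})'\ne0$. The supremum of $L(v)$ over all $(\nu,\alpha)$ satisfying Condition 1 with branching ratio $\rho$ is finite if and only if $v_k\neq0$ for some $k$ with $b_k>b_{\max}/2$.*

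## 5 Practical implications

Table 1 evaluates the bounds of Theorem 4.2. The first three rows use the average maximum likelihood estimates in Table 2 of Poignard and Potiron (2026). The last two use the branching ratios of their simulations. The entries are worst cases given $\rho$, and not the losses at the fitted parameters.

*Table 1: Largest possible loss of least squares.*

| Design | $\rho$ | Branching ratio, $K_1$ | Baseline, $K_2$ |
|---|---|---|---|
| AAPL | 0.646 | 3.05 | 4.74 |
| META | 0.603 | 2.94 | 3.95 |
| EOG | 0.792 | 4.80 | 10.29 |
| Simulation | 0.800 | 5.00 | 10.87 |
| Simulation | 0.980 | 50.00 | 145.39 |

At the AAPL value of $\rho$, no regular estimator can shorten the least squares confidence interval for $\rho$ by a factor above $1.75$, asymptotically. This holds however many types are fitted and however ill-conditioned the regression is.

There is no such guarantee for slow types. For all three stocks, the fitted rates satisfy $b_1<b_2<b_3/2$. By Theorem 4.5, the losses for $\alpha_1$, $\alpha_2$ and the tested contrast $\alpha_1-\alpha_2$ are unbounded over the parameter space. The losses for the two tested contrasts that involve $\alpha_3$ are bounded.

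## 6 Conclusion

We have found the exact worst-case loss of least squares for the branching ratio and the baseline, with known decay rates and vanishing bin width. It depends on $\rho$ only, and two trader types suffice to approach it. We have also identified the combinations of excitation parameters whose loss is unbounded. We have not determined whether Corollary 4.3 is sharp, nor the worst case for one type at a fixed $\rho$. The two-step procedure that plugs maximum likelihood decay rates into the regression is not covered.

# Appendix

## A Proofs

Condition 1 is assumed throughout. Unless stated otherwise, $N$ is the stationary process and integrals without limits run over $(0,\infty)$. We write $\hat f$ for the Laplace transform of $f$, and $e_k(t)=e^{-b_kt}$. We set
$$r=\sum_{j\ge1}h^{*j},\qquad R=\int r=\frac\rho{1-\rho},\qquad Uf(s)=\int f(s+u)r(u)\,du,$$
$$N(f)=\int_{(-\infty,0)}f(-s)\,dN_s,\qquad Z(f)=\int_{(-\infty,0)}f(-s)\,(dN_s-\lambda_s\,ds).$$

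Let $C$ be the cluster of an immigrant at time $0$. Its size $|C|$ has finite moments, which depend on $\rho$ only. For $f\ge0$, the $j$th cumulant of $N(f)$ is $\kappa_j=\nu\int\mathbb E\big[(\sum_{s\in C,\,s<t}f(t-s))^j\big]dt$. Keeping the diagonal terms gives a lower bound, and Jensen's inequality gives an upper bound:
$$\Lambda\int f^j\le\kappa_j\le\nu\,\mathbb E|C|^j\int f^j. \tag{A.1}$$
In particular, all moments of $x$ are finite.

The first lemma is the classical interlacing description of the resolvent $r$.

**Lemma A.1 (resolvent).** *We have $r(t)=\sum_kR_k\gamma_ke^{-\gamma_kt}$, where $R_k>0$, $\sum_kR_k=R$ and*
$$0<\gamma_1<b_1<\dots<\gamma_{n_h}<b_{n_h}.$$
*The functions $f_k=e_k+e_k*r$ form a basis of $\operatorname{span}\{e^{-\gamma_jt}\}$. Conversely, any positive $R_k$ and distinct positive $\gamma_k$ arise from a kernel satisfying Condition 1.*

*Proof.* The function $s\mapsto\hat h(-s)=\sum_k\alpha_k/(b_k-s)$ increases from $\rho$ to $+\infty$ on $(0,b_1)$, and from $-\infty$ to $+\infty$ on each $(b_{k-1},b_k)$. It therefore equals $1$ at one point $\gamma_k$ of each interval, and
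$$1-\hat h(z)=\prod_k\frac{z+\gamma_k}{z+b_k}.$$
The residue of $\hat r=\hat h/(1-\hat h)$ at $-\gamma_k$ is $-1/\hat h'(-\gamma_k)>0$. Moreover, $\hat f_k(z)=\prod_{j\ne k}(z+b_j)/\prod_j(z+\gamma_j)$, and these numerators are linearly independent.

Conversely, $1+\hat r(-s)$ has one zero $b_k$ in each $(\gamma_k,\gamma_{k+1})$, where $\gamma_{n_h+1}=\infty$. The function $\hat h=1-1/(1+\hat r)$ has residue $-1/\hat r'(-b_k)>0$ at $-b_k$, and $\hat h(0)=R/(1+R)<1$. ∎

We next recall the moments up to order three. Formulas of this kind appear in Bacry et al. (2013) and Jovanović et al. (2015).

**Lemma A.2 (moments).** *Let $f$ and $g$ be linear combinations of functions $t^je^{-pt}$ with $p>0$. Then*
$$\lambda-\Lambda=Z(r),\qquad N(f)-\Lambda\int f=Z(f+f*r),\qquad \mathbb E[Z(f)Z(g)]=\Lambda\int fg,$$
$$\mathbb E[(\lambda-\Lambda)Z(g)^2]=\Lambda\Big\{\int(r+Ur)g^2+2\int r\,g\,Ug\Big\}. \tag{A.2}$$

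*Proof.* We have $\lambda-\Lambda=Z(h)+\int h(u)(\lambda_{-u}-\Lambda)\,du$. Iterating this identity converges in $L^2$ because $\rho<1$, and gives the first formula. The second follows by writing $dN_s=(dN_s-\lambda_sds)+\lambda_sds$. The third is the martingale isometry.

Let $Z_s(f)$ be the integral defining $Z(f)$, stopped at time $s\le0$. By the first and third formulas, $\mathbb E[Z_s(f)\lambda_s]=\Lambda\,Uf(-s)$. By Itô's formula, the compensator of $Z_s(f)Z_s(g)^2$ has density
$$\big\{g(-s)^2Z_s(f)+2f(-s)g(-s)Z_s(g)+f(-s)g(-s)^2\big\}\lambda_s.$$
Taking expectations and integrating over $s<0$ with $f=r$ gives (A.2). ∎

By Lemmas A.1 and A.2, the covariance matrix of $X$ is $\Lambda\Sigma$, where $\Sigma=(\int f_jf_k)_{j,k}$ is positive definite. Hence $M$, $V$ and $\mathcal I$ are positive definite.

We now describe both variances through weights. A square integrable variable $W$ is called *admissible* for $v$ if $\mathbb E[Wx]=v$. The only admissible variable in the span of the coordinates of $x$ is $G_v=x'M^{-1}v$.

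**Lemma A.3 (information bound).** *We have $s_{\rm LS}(v)=\mathbb E[\lambda G_v^2]$, and $s_{\rm ML}(v)$ is the minimum of $\mathbb E[\lambda W^2]$ over admissible $W$. Moreover,*
$$s_{\rm ML}(v)\ge\nu\,\mathbb EG_v^2+\frac1\Lambda\sum_{k=1}^{n_h}\alpha_kb_kv_k^2. \tag{A.3}$$
*For both $s=s_{\rm LS}$ and $s=s_{\rm ML}$,*
$$s(v_\nu)=\Lambda(1-2\rho)+\Lambda^2s(v_\rho). \tag{A.4}$$

*Proof.* The first identity is the definition of $D$. The variable $W^*=x'\mathcal I^{-1}v/\lambda$ is admissible, and $\mathbb E[\lambda W^*W]=v'\mathcal I^{-1}v$ for every admissible $W$. The Cauchy–Schwarz inequality gives the minimum property.

For admissible $W$, we split
$$\mathbb E[\lambda W^2]=\nu\,\mathbb EW^2+\sum_k\alpha_k\mathbb E[X_kW^2].$$
Since $G_v$ is the orthogonal projection of $W$ on the span of $x$, we have $\mathbb EW^2\ge\mathbb EG_v^2$. By the Cauchy–Schwarz inequality, $\mathbb E[X_kW^2]\ge v_k^2/\mathbb EX_k=b_kv_k^2/\Lambda$. This proves (A.3).

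Finally, $\mathbb Ex=v_\nu+\Lambda v_\rho$. Thus $W\mapsto1-\Lambda W$ is a bijection from the variables admissible for $v_\rho$ to those admissible for $v_\nu$, and it preserves the span of $x$. For such $W$ we have $\mathbb E[\lambda W]=\rho$, so
$$\mathbb E[\lambda(1-\Lambda W)^2]=\Lambda(1-2\rho)+\Lambda^2\mathbb E[\lambda W^2].$$
This proves (A.4). ∎

The next lemma is the key estimate. Let $\mathcal P$ be a finite set of positive numbers containing $\gamma_1,\dots,\gamma_{n_h}$. We define $\psi$ and $\phi$ by
$$\mathcal B(z)=\prod_{p\in\mathcal P}\frac{p-z}{p+z},\qquad \hat\psi(z)=\frac{\mathcal B(z)}z,\qquad \phi=1-\psi.$$
Up to sign, $\psi$ is a Müntz–Legendre function (see Borwein et al. (1994)). Since $\mathcal B(0)=1$, the function $\phi$ lies in $\mathcal E=\operatorname{span}\{e^{-pt}:p\in\mathcal P\}$. Since $\hat\psi$ vanishes on $\mathcal P$,
$$\int\psi f=0\quad\text{and}\quad\int\phi f=\int f\qquad\text{for all }f\in\mathcal E. \tag{A.5}$$

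Let $\mathcal B_k$ be the product $\mathcal B$ without the factor $p=\gamma_k$. It satisfies $|\mathcal B_k|\le1$ in the right half-plane. Let $S_j$ and $S_k'$ be independent exponential variables of rates $\gamma_j$ and $\gamma_k$. We set
$$P_k=\mathbb E[\phi(S_k)^2],\qquad Q_{jk}=\mathbb E[\phi(S_j)\phi(S_j+S_k')],\qquad m_k(\omega)=\big|\mathcal B_k\big(\gamma_k(\tfrac12+i\omega)\big)\big|^2.$$

**Lemma A.4 (Blaschke estimates).** *We have*
$$P_k=1+\frac1{2\pi}\int_{\mathbb R}\frac{m_k(\omega)\,d\omega}{\frac94+\omega^2},\qquad Q_{kk}=1-\frac{\mathcal B_k(\gamma_k)}2+\frac1{4\pi}\int_{\mathbb R}\frac{m_k(\omega)\,d\omega}{(\frac94+\omega^2)(\frac14+\omega^2)}. \tag{A.6}$$
*When $m_k\equiv1$, the two integral terms equal $1/3$ and $1/6$. For $j\ne k$, we have $|Q_{jk}-1|\le1/\sqrt3$. Consequently, for all $j$ and $k$,*
$$1\le P_k\le\tfrac43,\qquad 0<Q_{jk}<\tfrac53.$$

*Proof.* For bounded real $f$ and $g$, Plancherel's theorem gives
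$$\mathbb E[f(S_j)g(S_j)]=\frac{\gamma_j^2}{2\pi}\int_{\mathbb R}\overline{\hat f(z)}\,\hat g(z)\,d\omega,\qquad z=\gamma_j(\tfrac12+i\omega). \tag{A.7}$$
On this line $|\gamma_j-z|=|z|$, so
$$\gamma_j^2|\hat\psi(z)|^2=\frac{m_j(\omega)}{\frac94+\omega^2}.$$
By (A.5), $\mathbb E\psi(S_j)=0$. Hence $P_j=1+\mathbb E\psi(S_j)^2$, which is the first formula. In particular, $\mathbb E\psi(S_j)^2\le1/3$.

Next let $\psi_k(s)=\mathbb E\psi(s+S'_k)$. Then
$$Q_{jk}=1-\mathbb E\psi(S_j+S_k')+\mathbb E[\psi(S_j)\psi_k(S_j)].$$
We have $\psi_k'=\gamma_k(\psi_k-\psi)$ and $\psi_k(0)=0$. Therefore
$$\hat\psi_k(z)=\frac{\gamma_k}{\gamma_k-z}\hat\psi(z)=\frac{\gamma_k\mathcal B_k(z)}{z(\gamma_k+z)}. \tag{A.8}$$

Suppose that $j=k$. The density of $S_k+S_k'$ is $\gamma_k^2te^{-\gamma_kt}$, so
$$\mathbb E\psi(S_k+S_k')=-\gamma_k^2\hat\psi'(\gamma_k)=\mathcal B_k(\gamma_k)/2.$$
On the line in (A.7), the real part of $\gamma_k/(\gamma_k-z)$ is $\frac12/(\frac14+\omega^2)$. Applying (A.7) to $\psi$ and $\psi_k$ gives the second formula. Its integrand is nonnegative and $m_k\le1$, so the integral term lies in $[0,1/6]$. Also $-1<\mathcal B_k(\gamma_k)\le1$. Thus $1/2\le Q_{kk}<5/3$.

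Suppose that $j\ne k$. The density of $S_j+S_k'$ belongs to $\mathcal E$, so $\mathbb E\psi(S_j+S_k')=0$. By (A.8), $|\hat\psi_k(z)|\le1/|z|$, and (A.7) gives $\mathbb E\psi_k(S_j)^2\le1$. The Cauchy–Schwarz inequality yields $|Q_{jk}-1|\le1/\sqrt3<2/3$. ∎

We can now compute the least squares variance of the branching ratio. We take $\mathcal P=\{\gamma_1,\dots,\gamma_{n_h}\}$ and write $G=G_{v_\rho}$.

**Lemma A.5 (least squares variance).** *We have $s_{\rm LS}(v_\rho)=A+\beta/\Lambda$, where*
$$A=\Lambda\,\mathbb EG^2=2(1-\rho)^2\sum_{p\in\mathcal P}\frac1p,$$
$$\beta=(1-\rho)^2\Big\{\sum_kR_k\big(1+\hat r(\gamma_k)\big)P_k+2\sum_{j,k}R_jR_kQ_{jk}\Big\}. \tag{A.9}$$
*Neither $A$ nor $\beta$ depends on $\nu$, and*
$$0<\beta<\rho(4+8\rho)/3.$$
*If $n_h=1$, then $\beta=\rho(4+2\rho)/3$.*

*Proof.* By Lemmas A.1 and A.2, the centered variable $(1-\rho)Z(\phi)/\Lambda$ lies in the span of $x$. By (A.5), its covariance with $X_k$ is $(1-\rho)\int f_k=1/b_k$. It therefore equals $G$.

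We have $\int\phi^2=\int\phi=-\mathcal B'(0)=2\sum_p1/p$, which gives $A$. Next,
$$r+Ur=\sum_kR_k\big(1+\hat r(\gamma_k)\big)\gamma_ke^{-\gamma_kt},\qquad \int r\,\phi\,U\phi=\sum_{j,k}R_jR_kQ_{jk}.$$
Thus (A.2) gives $\mathbb E[(\lambda-\Lambda)G^2]=\beta/\Lambda$.

By symmetry,
$$\sum_kR_k\hat r(\gamma_k)=\sum_{j,k}R_jR_k\frac{\gamma_j}{\gamma_j+\gamma_k}=\frac{R^2}2.$$
Lemma A.4 then yields
$$0<\beta<(1-\rho)^2\Big\{\frac43\Big(R+\frac{R^2}2\Big)+\frac{10}3R^2\Big\}=\frac{\rho(4+8\rho)}3 .$$
If $n_h=1$, then $\mathcal B_1\equiv1$, so $P_1=4/3$ and $Q_{11}=2/3$. This gives the last formula. ∎

The examples rely on the behavior of the information when immigrants are rare. Consider a sequence of models with fixed $n_h$ and $\rho$, and with $\nu\to0$. For $k$ in a nonempty set $\mathcal K$, assume that $b_k$ is fixed and that $\alpha_k$ tends to a positive limit $\alpha_k^0$. Assume that the other terms of the kernel tend to zero uniformly and in $L^1$. We write
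$$X^\circ=(X_k)_{k\in\mathcal K},\qquad e=(e_k)_{k\in\mathcal K},\qquad h_0=\sum_{k\in\mathcal K}\alpha^0_ke_k,\qquad J=\int\frac{ee'}{h_0}.$$
The matrix $J$ is finite and positive definite.

**Lemma A.6 (rare immigrants).**

*(i) The variable $\varepsilon=1-\nu/\lambda\in[0,1]$ tends to $0$ in probability, and $X_k/\lambda\le\varepsilon/\alpha_k$.*

*(ii) If continuous functions $F_\nu\ge0$ converge to $F$ locally uniformly on $(0,\infty)\times\mathbb R^{\mathcal K}$, then*
$$\liminf\ \nu^{-1}\mathbb EF_\nu(\lambda,X^\circ)\ge e^{-\rho}\int F(h_0(t),e(t))\,dt.$$

*(iii) We have $\nu^{-1}\mathbb E[X^\circ X^{\circ\prime}/\lambda]\succeq(e^{-\rho}-o(1))J$.*

*(iv) If the kernel is fixed, then for $v=(v_0,\bar v')'$,*
$$s_{\rm ML}(v)\le(1+o(1))\big\{\nu v_0^2+\nu^{-1}e^{\rho}\,\bar v'J^{-1}\bar v\big\}.$$

*Proof.* (i) Fix $\tau,\delta>0$. Clusters started before time $-\tau$ contribute $\nu\int_\tau^\infty r$ to the mean of $\lambda$. Hence
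$$\mathbb P(\lambda-\nu>\delta\nu)\le\nu\tau+\delta^{-1}\int_\tau^\infty r.$$
Since $h$ converges in $L^1$ and $\rho<1$, so does $r$. Let $\nu\to0$ and then $\tau\to\infty$. The last inequality in (i) follows from $\alpha_kX_k\le\lambda-\nu$.

(ii) Restrict the expectation to the event that exactly one immigrant arrives in $[-\tau,0)$ and that it has no children. Let $\xi$ and $\eta$ be the contributions of the older clusters to $\lambda$ and $X^\circ$. They are independent of this immigrant and have means $O(\nu)$. We obtain
$$\nu^{-1}\mathbb EF_\nu(\lambda,X^\circ)\ge e^{-\nu\tau-\rho}\int_0^\tau\mathbb EF_\nu\big(\nu+h(t)+\xi,\ e(t)+\eta\big)\,dt.$$
Apply Fatou's lemma and let $\tau\to\infty$.

(iii) Apply (ii) to $F_\nu(\lambda,X^\circ)=(u_\nu'X^\circ)^2/\lambda$, for an arbitrary convergent sequence of unit vectors $u_\nu$. The claim follows by compactness of the sphere.

(iv) Let $y=(\sqrt\nu,X'/\sqrt\nu)'$. By (i), the first diagonal entry of $\mathbb E[yy'/\lambda]$ tends to $1$ and the rest of its first row tends to $0$. With (iii), this gives
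$$\mathbb E[yy'/\lambda]\succeq(1-o(1))\operatorname{diag}(1,e^{-\rho}J).$$
Inverting this inequality proves (iv). ∎

We now prove the statements of Section 4 in order.

**Proof of Proposition 4.1.** Here $N$ starts empty. It is obtained from the stationary process by deleting the clusters started before time $0$. These clusters have finitely many points after time $0$, since $\int t\,r(t)\,dt<\infty$. The two versions of $x_t$ therefore differ by at most $\zeta e^{-b_1t}$, for a finite random variable $\zeta$.

The stationary process is a Poisson cluster process, and so it is ergodic. By (A.1), the time averages of $x_tx_t'/\lambda_t$ and of all polynomials in $x_t$ converge almost surely to their stationary means.

We have
$$\sqrt T(\widehat\theta_T-\theta)=\Big(\frac1T\int_0^Tx_tx_t'\,dt\Big)^{-1}\frac1{\sqrt T}\int_0^Tx_t\,(dN_t-\lambda_tdt).$$
The predictable variation of the normalized martingale tends to $V$. The Lyapunov term $T^{-2}\int_0^T|x_t|^4\lambda_tdt$ tends to $0$. The martingale central limit theorem (see Rebolledo (1980)) gives the first limit. It also gives
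$$\xi_T=\frac1{\sqrt T}\int_0^T\frac{x_t}{\lambda_t}(dN_t-\lambda_tdt)\xrightarrow{\mathcal D}\mathcal N(0,\mathcal I).$$

Since $x_t/\lambda_t$ is bounded, Taylor's formula yields for each $u$
$$l_T(\theta+u/\sqrt T)-l_T(\theta)=u'\xi_T-\frac1{2T}\int_0^T\Big(\frac{u'x_t}{\lambda_t}\Big)^2dN_t+O(N_TT^{-3/2})=u'\xi_T-\tfrac12u'\mathcal Iu+o_{\mathbb P}(1).$$
This is local asymptotic normality. A concave criterion with such an expansion has its maximizer at $\mathcal I^{-1}\xi_T+o_{\mathbb P}(1)$ (see Hjort and Pollard (1993)), which gives the second limit. By the convolution theorem of Hájek (1970), the limit law of any regular estimator is $\mathcal N(0,\mathcal I^{-1})$ convolved with another law. This proves the last claim. ∎

**Proof of Theorem 4.2.**

*Step 1: upper bounds.* Since $\nu=(1-\rho)\Lambda$, Lemma A.5 and (A.3) give
$$s_{\rm LS}(v_\rho)<A+\frac{4+8\rho}3\cdot\frac\rho\Lambda,\qquad s_{\rm ML}(v_\rho)\ge(1-\rho)A+\frac\rho\Lambda. \tag{A.10}$$
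Comparing term by term yields $L(v_\rho)<K_1(\rho)$. By (A.4) and (A.10),
$$s_{\rm LS}(v_\nu)<\Lambda^2A+\frac{3-2\rho+8\rho^2}3\Lambda,\qquad s_{\rm ML}(v_\nu)\ge(1-\rho)(\Lambda^2A+\Lambda).$$
Hence $L(v_\nu)<K_2(\rho)$.

*Step 2: isolated clusters.* Fix the kernel and let $\nu\to0$. Lemma A.6 (iv) gives $s_{\rm ML}(v_\nu)\le(1+o(1))\nu$. By (A.4) and (A.10), it follows that $\Lambda s_{\rm ML}(v_\rho)\to\rho$. Lemma A.5 gives $\Lambda s_{\rm LS}(v_\rho)\to\beta$. Therefore
$$L(v_\rho)\to\frac\beta\rho,\qquad L(v_\nu)\to\frac{1-2\rho+\beta}{1-\rho}. \tag{A.11}$$

Now let $n_h\ge2$. Using the converse in Lemma A.1, choose for small $\delta>0$ the kernel with
$$\gamma_1=\delta,\qquad\gamma_2=1,\qquad\gamma_k=k/\delta\quad(k\ge3),$$
$$R_k=\delta\quad(k\ne2),\qquad R_2=R-(n_h-1)\delta.$$
Its branching ratio is $\rho$. As $\delta\to0$, we have $\mathcal B_2(z)\to-1$ whenever $\operatorname{Re}z>0$. By dominated convergence in (A.6), $P_2\to4/3$ and $Q_{22}\to5/3$. Also $\hat r(\gamma_2)\to R/2$, and every term of (A.9) with an index other than $2$ tends to $0$. Thus $\beta\to\rho(4+8\rho)/3$. By (A.11), each supremum is at least the first entry of the corresponding maximum in (1.1).

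*Step 3: a weak and very slow type.* Fix $b_2<\dots<b_{n_h}$ and positive $\rho_2,\dots,\rho_{n_h}$ with sum $\rho$. Let $\nu\to0$ with
$$b_1=\nu^2,\qquad\alpha_1=\nu^3,\qquad\alpha_k=(1-\nu/\rho)\rho_kb_k\quad(k\ge2).$$
The branching ratio is $\rho$, and Lemma A.6 applies with $\mathcal K=\{2,\dots,n_h\}$.

Let $\sigma^2=\operatorname{Var}X_1$ and $Y=(X_1-\mathbb EX_1)/\sigma$. By (A.1), $\sigma^2$ is of exact order $1/\nu$ and $\mathbb EY^4=3+O(\nu)$. We change the basis of regressors to
$$y=\big(\sqrt\nu,\ \sqrt\nu\,Y,\ X^{\circ\prime}/\sqrt\nu\big)'.$$
Lemma A.6 (i) and the Cauchy–Schwarz inequality give $\mathbb E[\varepsilon(1+Y^2)]\to0$. Hence the upper left $2\times2$ block of $\mathbb E[yy'/\lambda]$ tends to the identity, and the off-diagonal block tends to $0$. With Lemma A.6 (iii),
$$\mathbb E[yy'/\lambda]\succeq(1-o(1))\operatorname{diag}(1,1,e^{-\rho}J).$$

In this basis, admissibility for $v_\rho$ reads $\mathbb E[Wy]=w$, where
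$$w_0=0,\qquad w_1=\frac{\sqrt\nu}{b_1\sigma},\qquad w_k=\frac1{b_k\sqrt\nu}\quad(k\ge2).$$
Here $w_1^2$ is of exact order $\nu^{-2}$, while $w_k^2=O(\nu^{-1})$ for $k\ge2$. Therefore
$$s_{\rm ML}(v_\rho)=w'\,\mathbb E[yy'/\lambda]^{-1}w\le(1+o(1))w_1^2.$$
On the other hand, $\beta>0$ and $\mathbb E[GY]=1/(b_1\sigma)$. So
$$s_{\rm LS}(v_\rho)\ge A=\Lambda\,\mathbb EG^2\ge\frac\Lambda{(b_1\sigma)^2}=\frac{w_1^2}{1-\rho}.$$
It follows that $\liminf L(v_\rho)\ge1/(1-\rho)$.

Since $\Lambda A\to\infty$, the term $\Lambda(1-2\rho)$ in (A.4) is negligible for both methods. Thus $\liminf L(v_\nu)\ge1/(1-\rho)$ as well. Steps 1 to 3 prove the theorem. ∎

**Proof of Corollary 4.3.** The enlarged vector of regressors spans the constants and the variables $N(f)$ with $f\in\mathcal V=\operatorname{span}\{e_k,\,te_k:1\le k\le n_h\}$. A variable $W$ is admissible for the gradient of $\rho$ exactly when
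$$\mathbb EW=0,\qquad\mathbb E[WN(f)]=\int f\quad\text{for all }f\in\mathcal V.$$
The proof of Lemma A.3 applies unchanged.

The transforms of the elements of $\mathcal V$ are the functions $q(z)/\prod_k(z+b_k)^2$, where $q$ is a polynomial of degree less than $2n_h$. Multiplication by $1+\hat r$ turns them into $q(z)/\prod_k(z+b_k)(z+\gamma_k)$. Hence $f\mapsto f+f*r$ maps $\mathcal V$ onto the space $\mathcal E$ associated with
$$\mathcal P=\{\gamma_1,b_1,\dots,\gamma_{n_h},b_{n_h}\}.$$
These points are distinct by Lemma A.1, and Lemma A.4 was proved for any such $\mathcal P$. The proof of Lemma A.5 therefore gives the same decomposition and the same bounds on $\beta$. Step 1 above completes the proof. ∎

**Proof of Theorem 4.4.** The loss does not depend on the unit of time, so we take $b_1=1$ and $\alpha_1=\rho$. Then $\gamma_1=1-\rho$, and Lemma A.5 gives
$$s_{\rm LS}(v_\rho)=2(1-\rho)+\frac{4+2\rho}3\cdot\frac\rho\Lambda. \tag{A.12}$$
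Since $\lambda=\nu+\rho X_1$,
$$\frac1{s_{\rm ML}(v_\rho)}=\min_c\mathbb E\frac{(X_1-c)^2}\lambda=\frac1{\rho^2}\Big(\Lambda-\frac1{\mathbb E\lambda^{-1}}\Big). \tag{A.13}$$

Let $f$ be continuously differentiable on $[\nu,\infty)$, with $f'$ of polynomial growth. Stationarity gives
$$\mathbb E\big[-(\lambda-\nu)f'(\lambda)+\lambda\{f(\lambda+\rho)-f(\lambda)\}\big]=0. \tag{A.14}$$
Take $f=\log$ and use $\log(1+u)\ge u-u^2/2$ for $u\ge0$. We obtain $(\nu-\rho^2/2)\,\mathbb E\lambda^{-1}\le1-\rho$, and hence
$$\Lambda-\frac1{\mathbb E\lambda^{-1}}\le\frac{\rho^2}{2(1-\rho)}.$$
By (A.13), $s_{\rm ML}(v_\rho)\ge2(1-\rho)$. By (A.10), we also have $s_{\rm ML}(v_\rho)>\rho/\Lambda$. Inserting both bounds in (A.12) yields
$$L(v_\rho)<1+\frac{4+2\rho}3=\frac{7+2\rho}3.$$

Now let $\nu=1/2$ and $\rho\to1$, so that $\Lambda=1/(2(1-\rho))\to\infty$. This is the boundary case of the square-root diffusion limit of Jaisson and Rosenbaum (2015). For least squares estimation of that diffusion, see Overbeck and Rydén (1997). We only need the marginal law.

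With $f(\lambda)=\lambda^j$ and $\mu_j=\mathbb E\lambda^j$, Equation (A.14) reads
$$j(1-\rho)\mu_j=\frac j2\mu_{j-1}+\sum_{i=2}^j\binom ji\rho^i\mu_{j-i+1}.$$
By induction, $\mu_j/\Lambda^j\to j!$. Hence $\lambda/\Lambda$ converges in distribution to a standard exponential variable. The reciprocal of this variable has infinite mean, so Fatou's lemma gives $\Lambda\,\mathbb E\lambda^{-1}\to\infty$. Then $\Lambda s_{\rm ML}(v_\rho)\to1$ by (A.13), while $\Lambda s_{\rm LS}(v_\rho)\to3$ by (A.12). ∎

**Proof of Theorem 4.5.** Write $v=(0,\bar v')'$, $e=(e_1,\dots,e_{n_h})'$ and $H=\int ee'$. The constants $c,C>0$ depend only on $b$, $\rho$ and $v$.

Since $\rho b_1\le\sum_k\alpha_k\le\rho b_{\max}$, we have
$$\rho b_1e^{-b_{\max}t}\le h(t)\le\rho b_{\max},\qquad \sup r=r(0)=h(0)\le\rho b_{\max}. \tag{A.15}$$
The map $f\mapsto f+f*r$ has inverse $g\mapsto g-g*h$. Young's inequality therefore gives
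$$(1+\rho)^{-2}H\preceq\Sigma\preceq(1-\rho)^{-2}H.$$
We have $G_v=\Lambda^{-1}w'(X-\mathbb EX)$ with $w=\Sigma^{-1}\bar v$. The vector $w$ does not depend on $\nu$. The last display gives $|w|\ge c$ and $\mathbb EG_v^2\le C/\Lambda$.

*Sufficiency.* Suppose that $v_k\ne0$ and $2b_k>b_{\max}$. Write $G_v=Z(g)$. We have $\|Ug\|_2\le R\|g\|_2$ and $\sup Ur\le R\sup r$. So (A.2) and (A.15) give
$$s_{\rm LS}(v)\le\big\{\Lambda+\rho b_{\max}(1+3R)\big\}\mathbb EG_v^2\le\Lambda\,\mathbb EG_v^2+\frac C\Lambda.$$
By (A.3), the first term is at most $s_{\rm ML}(v)/(1-\rho)$.

By the Cauchy–Schwarz inequality, $X_k^2\le N(h)N(e_k^2/h)\le\lambda N(e_k^2/h)$. Hence
$$\mathcal I_{kk}\le\Lambda\int\frac{e_k^2}h\le\frac\Lambda{\rho b_1(2b_k-b_{\max})}.$$
It follows that $s_{\rm ML}(v)\ge v_k^2/\mathcal I_{kk}\ge c/\Lambda$. This bounds the second term by a multiple of $s_{\rm ML}(v)$, so $L(v)$ is bounded.

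*Necessity.* Suppose that $v_k=0$ whenever $2b_k>b_{\max}$. Fix $\alpha$ and let $\nu\to0$. Apply Lemma A.6 (ii) to $F_\nu=\lambda\,(w'(X-\mathbb EX))^2$, noting that $\mathbb EX\to0$. With (A.15), we get
$$\liminf\ \nu\,s_{\rm LS}(v)\ge(1-\rho)^2e^{-\rho}\int h\,(w'e)^2\ge c.$$
By Lemma A.6 (iv), $\limsup\nu\,s_{\rm ML}(v)\le e^\rho\,\bar v'J^{-1}\bar v$, where $J=\int ee'/h$. Therefore
$$\liminf_{\nu\to0}L(v)\ge\frac c{\bar v'J^{-1}\bar v}=c\,\min_{u'\bar v=1}\int\frac{(u'e)^2}h. \tag{A.16}$$

Now let $\alpha\to(0,\dots,0,\rho b_{\max})'$ with the branching ratio fixed. Suppose that the minimum in (A.16) stays bounded along a subsequence. Since $J\succeq H/(\rho b_{\max})$, the minimizers are bounded. A limit point $u$ satisfies $u'\bar v=1$ and, by Fatou's lemma,
$$\int(u'e(t))^2e^{b_{\max}t}\,dt<\infty.$$
The identity $u'\bar v=1$ forces $u_k\ne0$ for some $k$ with $2b_k\le b_{\max}$. The slowest exponential in $u'e$ then has rate at most $b_{\max}/2$, so this integral diverges. This contradiction shows that the right side of (A.16) tends to infinity. Hence $L(v)$ is unbounded. ∎
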